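# Sharp Entropy Exponents for Multilayer Networks with Weight Decay and Group Norm Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the $L_2$ metric entropy of ReLU networks on $[0,1]^d$, $d\ge3$, of any fixed depth and unrestricted width, whose weight matrices are bounded in a group norm $\ell_{p,q}$ with $p\ge1$ and $1\le q<\infty$. The result covers the whole range $1/p+1/q\ge1$ in which these classes are bounded. The exponent is given by an explicit recursion over the layers. For ordinary weight decay it rises from the known value $2-6/(d+3)$ at one hidden layer to $2-24/(d^2+3d+12)$ at two, and it stays there at every greater depth. For other penalties the depth at which growth stops can be arbitrarily large. Minimax rates follow for regression with Gaussian noise and a design density bounded above and below.

## 1 Introduction

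Smola, Williamson and Schölkopf [16] bounded the entropy numbers of kernel expansions with $\sum_i|\alpha_i|\le1$ in terms of the dimension and the regularity of the kernel. They also noticed that the constraint $\sum_i|\alpha_i|^p\le1$ with $p>1$ gives an unbounded class, and asked why weight decay works nevertheless. In a network the basis functions can be penalized too. One then considers

$$f(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1\bar x)\big),\qquad \bar x=(x,1),\quad x\in\Omega=[0,1]^d, \tag{1}$$

where $\sigma(z)=\max(z,0)$, the matrix $W_{L+1}$ has a single row, and

$$\|W_\ell\|_{p,q}:=\Big(\sum_i\|\text{row } i\text{ of }W_\ell\|_p^q\Big)^{1/q}\le1\quad\text{for all }\ell. \tag{2}$$

Let $\mathcal F_L$ be the set of these functions, with arbitrary finite widths. By homogeneity, a bound on $\sum_\ell\|W_\ell\|_{p,q}^q$ defines a multiple of $\mathcal F_L$. Thus $p=q=2$ is weight decay, $p=q=1$ is the lasso on all weights, and $(p,q)=(2,1)$ is the group lasso. Penalized biases in later layers can be supplied by constant units at the price of a constant factor.

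If $1/p+1/q<1$, replicating a unit again makes the class unbounded. Otherwise its Rademacher complexity has a bound independent of the width. This was proved by Neyshabur, Tomioka and Srebro [12]; see also [4, 8]. Such bounds correspond to an entropy of about $\epsilon^{-2}$. For one hidden layer with weight decay the true order is $\epsilon^{-2d/(d+3)}$, by Siegel and Xu [15]. Nakhleh and Nowak [11] point out the gap between these two exponents for related deep convex classes. It is also known that a second hidden layer improves approximation under a per-unit $\ell_1$ constraint [7]. Deep weight decay classes are only quasi-normed in general [13], and to our knowledge their entropy exponent on the cube has not been determined.

We compute it for $d\ge3$, $1\le p\le\infty$, $1\le q<\infty$ and $1/p+1/q\ge1$. These assumptions hold throughout. Put

$$s=\frac1p+\frac1q,\qquad D=d\Big(s-\frac12\Big),\qquad \gamma=1+s,$$

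start from $u_1=\frac32$ and $t_1=D+\frac32$, and let

$$t_{\ell+1}=\gamma+\frac{D}{D+u_\ell}\,(t_\ell-\gamma),\qquad u_{\ell+1}=\max\Big\{0,\ \frac{\gamma u_\ell}{D+u_\ell}-\frac dq\Big\}. \tag{3}$$

Our main result, Theorem 8, is that the $L_2(\Omega)$ entropy of $\mathcal F_L$ is $\epsilon^{-d/t_L}$ up to logarithmic factors. The term $d/q$ appears because all neurons of a layer draw on the same preceding units. Once it has driven $u_\ell$ to zero, further layers leave the exponent unchanged.

Section 2 collects the tools. Section 3 follows entropy numbers through one activation, and Section 4 adds a sampling argument to obtain the upper bound. Section 5 constructs networks that attain it. Section 6 gives the consequences for particular penalties and for regression.

## 2 Basic Tools

We write $\|\cdot\|$ for the norm of $L_2(\Omega)$ or of another Hilbert space, and $\mathcal N(\epsilon,T)$ for the least number of balls of radius $\epsilon$ that cover $T$. Set

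$$\theta=1/s,\qquad a=s-\tfrac12,\qquad h=2^{-J},\qquad n=h^{-d},$$

where $J$ is a large integer. Constants $c,C>0$ depend only on $d,L,p,q$. The notation $A\lesssim B$ means $A\le CB$, and $A\lessapprox B$ means $A\le C(\log n)^CB$.

Let $e_k(T)$ be the infimum of all $\epsilon$ such that $T$ splits into at most $2^{k-1}$ pieces of diameter at most $\epsilon$. We measure sets by

$$\Gamma(T)=\max_{1\le k\le n}k^ae_k(T).$$

This quantity does not increase under orthogonal projections or on passing to subsets. Rescaling $k$ by a logarithmic factor gives the following criterion.

($*$) Suppose that $\operatorname{diam}T\lessapprox w$ and that, for each power of two $k\le n$, the set $T$ splits into $N_k$ pieces of diameter $\lessapprox wk^{-a}$ with $\log N_k\lessapprox k$. Then $\Gamma(T)\lessapprox w$.

In particular $\Gamma(\sum T_i)\lessapprox\max\Gamma(T_i)$ for sums of $O(\log n)$ sets. By the volumetric bound, a ball of radius $r$ in dimension $N$ has $\Gamma\lesssim rN^a$.

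Suppose that $0\in T$ and $w=\Gamma(T)$. For $k=1,2,4,\dots,n$, split $T$ into at most $2^{k-1}$ pieces of diameter at most $2wk^{-a}$. Let $\pi_k$ send each piece to one of its points, with $\pi_1=0$. For $k\ge2$ the *links* $\delta_k=\pi_k-\pi_{k/2}$ take values in a set $T_k$ with

$$|T_k|\le4^k,\qquad \|z\|\le\min\{\operatorname{diam}T,\ Cwk^{-a}\}\quad(z\in T_k). \tag{4}$$

Let $\operatorname{co}_\theta T$ consist of all finite sums $\sum c_iz_i$ with $z_i\in T$ and $\sum|c_i|^\theta\le1$. The next statement is a version of the Maurey–Carl argument [5, 6].

**Proposition 1 (Entropy numbers of $\theta$-convex hulls)** *If $T\ni0$ is a bounded subset of a Hilbert space, then $\Gamma(\operatorname{co}_\theta T)\lessapprox\Gamma(T)$.*

**Proof** First let $G$ be a finite set of vectors of norm at most $\rho$, and let $b\in\mathbb N$. In an element of $\operatorname{co}_\theta G$, round the $b$ largest coefficients to multiples of $b^{-a-1}$. The other coefficients are at most $b^{-s}$ in size, so their absolute sum is at most $b^{1-s}$. Replace their contribution by $b^{1-s}$ times an average of $b$ independent samples from $\pm G\cup\{0\}$ with the correct mean. The root mean square error is at most $\rho b^{1/2-s}$. Hence $\operatorname{co}_\theta G$ has a cover of radius $2\rho b^{-a}$ and logarithmic size $\lesssim b\log(2b|G|)$.

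Now fix a power of two $k\le n$. The set $\operatorname{co}_\theta T$ lies within $2wk^{-a}$ of $\sum_{k'\le k}\operatorname{co}_\theta T_{k'}$. Cover each summand with $b=k/k'$ and apply (4) and ($*$). ∎

These hulls arise as follows. Let $\nu_{\ell,i}$ be the $\ell_p$ norm of row $i$ of $W_{\ell+1}$, and write the function computed by that row as $\nu_{\ell,i}f_{\ell,i}$. Zero rows are discarded, and for the output row we take $\nu=1$. We call $f_{\ell,i}\in\mathcal F_\ell$ a *neuron of level $\ell$* and $\nu_{\ell,i}^q$ its *mass*. Each level has total mass at most one, and $\mathcal F_0$ consists of affine functions. Every neuron of level $\ell+1$ has the form

$$\sum_i\alpha_i\,\nu_{\ell,i}\,\sigma(f_{\ell,i}),\qquad\|\alpha\|_p\le1. \tag{5}$$

By Hölder's inequality, $\mathcal F_{\ell+1}\subset\operatorname{co}_\theta\sigma(\mathcal F_\ell)$. Since $\theta\le1$, all neurons are bounded by $d+1$ and are $1$-Lipschitz in each coordinate.

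Finally we record the algebra behind (3). Write $v_\ell=t_\ell-D$ and $\bar u_{\ell+1}=\gamma u_\ell/(D+u_\ell)$.

**Proposition 2 (The exponents)** *We have $\gamma<t_{\ell+1}\le t_\ell\le2d$, $0\le u_\ell\le\frac32$ and $u_\ell\le v_\ell$. For $y\in[0,1]$, let $z=Y_\ell(y)$ solve*

$$v_\ell-u_\ell z+D(1-z)=\gamma(1-y). \tag{6}$$

*Then $Y_\ell(y)\ge y$ and*

$$\gamma(1-y)-D\big(1-Y_\ell(y)\big)=v_{\ell+1}-\bar u_{\ell+1}y. \tag{7}$$

**Proof** We have $t_1-\gamma=(d-1)a>0$ and $t_1\le\frac32(d+1)\le2d$. This gives the claims on $t_\ell$. By induction $\bar u_{\ell+1}\le\frac32\gamma/t_1\le\frac32$. Formula (3) gives $v_{\ell+1}=\bar u_{\ell+1}+D(v_\ell-u_\ell)/(D+u_\ell)$, so $v_\ell\ge u_\ell$ also follows by induction.

Solving (6) gives $Y_\ell(y)=(t_\ell-\gamma+\gamma y)/(D+u_\ell)$, and substitution yields (7). The function $Y_\ell$ is affine with $Y_\ell(0)\ge0$ and $Y_\ell(1)\ge1$, so $Y_\ell(y)\ge y$. ∎

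## 3 Bounds for a Single Activation

Let $P_j$ be the orthogonal projection onto the functions that are multi-affine on each dyadic cube of side $2^{-j}$. Its rank is $2^{d(j+1)}$. Put $R_j=\mathrm{Id}-P_j$, $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$.

An activation creates fine detail only near its kinks. The next proposition limits how much. For $\theta=1$ its first step is the classical fact that $\sigma$ preserves bounded variation of the derivative [14].

**Proposition 3 (Detail created by kinks)** *Let $f,g\in\mathcal F_\ell$ with $\ell\le L$, and let $j\ge0$. Then $\|R_j\sigma(f)\|\lesssim2^{-3j/2}$. For every decomposition $f-g=\phi+\psi$,*

$$\|R_j(\sigma(f)-\sigma(g))\|\lesssim\|\psi\|+\|\phi\|_\infty^{1-\theta/2}\,2^{-j(1+\theta)/2}. \tag{8}$$

**Proof** For a continuous piecewise linear function on a segment, let $V$ be the sum of the $\theta$-th powers of its absolute slope jumps. Then $V(\sum c_if_i)\le\sum|c_i|^\theta V(f_i)$.

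If $f$ is $1$-Lipschitz, then also $V(\sigma(f))\le3V(f)+2$. To see this, consider a component of $\{f>0\}$ at both of whose ends $f$ vanishes. The two end slopes have opposite signs, so each is bounded by the sum of the absolute jumps inside the component. There are at most two other components, and each adds at most one new jump, of size at most $1$.

By induction over the levels, $F=\sigma(f)-\sigma(g)$ satisfies $V(F)\lesssim1$ on every axis-parallel segment in $\Omega$.

Let $H=2^{-j}$, and let $I_r$ denote piecewise linear interpolation in $x_r$ at the nodes $H\mathbb Z$. Between two nodes, $|F-I_rF|$ is at most $H$ times the sum of the absolute jumps there. So $\int|F-I_rF|^\theta\,dx_r\lesssim H^{1+\theta}$ along every line in direction $r$. On such a line, $I_1\cdots I_{r-1}(F-I_rF)$ is a convex combination of the restrictions of $F-I_rF$ to $2^{r-1}$ parallel lines. With $I=I_1\cdots I_d$, telescoping gives

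$$\int_\Omega|F-IF|^\theta\lesssim H^{1+\theta}. \tag{9}$$

Since $\|F-IF\|_\infty\lesssim H$, we get $\|R_jF\|^2\lesssim H^3$. The choice $g=0$ proves the first assertion.

On each dyadic cube $Q$ of side $H$, let $F_0$ be whichever of $IF$ and $0$ is closer to $F$ in $L_\theta(Q)$. Then (9) holds with $F_0$ in place of $IF$, and $\int_Q|F_0|^\theta\le2\int_Q|F|^\theta$. All quasi-norms on multi-affine functions are equivalent, and $|F|\le|\phi|+|\psi|$. Therefore

$$\sup_Q|F_0|\lesssim\Big(|Q|^{-1}\!\int_QF^2\Big)^{1/2}\le\|\phi\|_\infty+\Big(|Q|^{-1}\!\int_Q\psi^2\Big)^{1/2}.$$

It follows that $|F-F_0|\le C\|\phi\|_\infty+\tilde\psi$ for a function $\tilde\psi\ge0$ with $\|\tilde\psi\|\lesssim\|\psi\|$. Considering which of these two terms is larger, we obtain pointwise

$$|F-F_0|^2\lesssim\|\phi\|_\infty^{2-\theta}|F-F_0|^\theta+\tilde\psi^2.$$

Integrate and use $\|R_jF\|\le\|F-F_0\|$. ∎

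**Proposition 4 (Entropy numbers after an activation)** *Let $K\subset\mathcal F_\ell$ with $\ell\le L$, and let $0\le i,j\le J$. Put $A=\Gamma(R_iK)$ and $B=\sum_{l\le i}2^{ld/2}\,\Gamma(\Delta_lK)$. Then*

$$\Gamma(R_j\sigma(K))\lessapprox A+B^{1-\theta/2}\,2^{-j(1+\theta)/2}. \tag{10}$$

**Proof** A set of Euclidean diameter $r$ in $\mathbb R^N$ splits into at most $(2N+1)^k$ pieces of $\ell_\infty$ diameter at most $2r/\sqrt k$. Indeed, translate one of its points to zero and round the coordinates towards zero to multiples of $r/\sqrt k$. The resulting integer vectors have $\ell_1$ norm at most $k$.

The range of $\Delta_l$ has an orthonormal basis of functions bounded by $C2^{ld/2}$ whose supports have bounded overlap. Given $k\le n$, split $\Delta_lK$ according to $e_k$ and then apply the preceding remark in this basis. The pieces have $L_\infty$ diameter $\lesssim2^{ld/2}\Gamma(\Delta_lK)k^{-s}$.

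Do this for all $l\le i$, and split $R_iK$ according to $e_k$. The common refinement is a partition of $K$ of logarithmic size $\lessapprox k$. For $f,g$ in one piece,

$$\|P_i(f-g)\|_\infty\lesssim Bk^{-s},\qquad\|R_i(f-g)\|\lesssim Ak^{-a}.$$

These two bounds also hold on all of $K$ with $k=1$. Since $s(1-\theta/2)=a$, the claim follows from (8) and ($*$). ∎

## 4 The Price of Shared Units

Propositions 1 and 4 allow each neuron to choose its own units. In (5), however, only $\alpha$ varies within a level. We exploit this by describing a sample of the common units once and leaving the coefficients unspecified. Related uses of sampling appear in random feature expansions [2] and in the network covers of [3].

**Proposition 5 (One sample for a whole layer)** *Let $p\le2$ and $\tau\ge1$. Let $T\ni0$ be a bounded subset of a Euclidean space of dimension at most $2^dn/\tau$. There is a family $\mathfrak S$ of sets containing $0$ such that $\log|\mathfrak S|\lessapprox n$ and*

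$$\Gamma(S)\lessapprox\operatorname{diam}T+\tau^{-1/q}\,\Gamma(T)\qquad(S\in\mathfrak S), \tag{11}$$

*with the following property. Given finitely many $z_i\in T$ and $\nu_i>0$ with $\|\nu\|_q\le1$, there is a random $S\in\mathfrak S$ such that, for each fixed $\alpha$ with $\|\alpha\|_p\le1$,*

$$\mathbb P\Big\{\sum_i\alpha_i\nu_iz_i\notin S\Big\}\le n^{-2q-1}.$$

**Proof** Put $w=\Gamma(T)$ and $\mu_i=\nu_i^q$. The indices with $|\alpha_i|^p>\tau\mu_i$ have total mass at most $1/\tau$. By Hölder's inequality their contribution lies in $\tau^{-1/q}\operatorname{co}_\theta T$. We set them aside and assume $|\alpha_i|^p\le\tau\mu_i$ for all $i$. As $p\le2$, this gives

$$\alpha_i^2\nu_i^2/\mu_i\le|\alpha_i|^p\,\tau^{2/p-1}\mu_i^{2s-2}. \tag{12}$$

For each $k=2,4,\dots,n$, put $b=n/k$ and use the links (4) as follows. Keep the at most $b$ indices with $\mu_i\ge1/b$, and set $\xi_i=1$ for them. Then make $b$ independent draws, choosing $i$ with probability $\mu_i$ and nothing with the remaining probability. For an index that was not kept, let $\xi_i$ be the number of times it was drawn, divided by $b\mu_i$. This procedure does not depend on $\alpha$, and $\mathbb E\xi_i=1$.

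Let $X_k=\sum_i\xi_i\alpha_i\nu_i\,\delta_k(z_i)$. Jensen's and Hölder's inequalities give $\mathbb E\sum_i|\xi_i\alpha_i\nu_i|^\theta\le1$. By (4), (12) and $s\ge1$,

$$\mathbb E\|X_k-\mathbb EX_k\|^2\lesssim\frac{w^2k^{-2a}}b\sum_{\mu_i<1/b}\frac{\alpha_i^2\nu_i^2}{\mu_i}\le w^2\tau^{2/p-1}n^{-2a}.$$

Also $\|z_i-\pi_n(z_i)\|\le2wn^{-a}$. By Markov's inequality, with probability at least $\frac12$ both of the following hold:

- The vector $\sum_kX_k$ lies in $(4\log_2n)^s\operatorname{co}_\theta G$, where $G$ consists of $0$ and the links kept or drawn.
- Its distance from $\sum_i\alpha_i\nu_iz_i$ is at most $r=C(\log n)\,w\,\tau^{1/p-1/2}n^{-a}$.

Repeat the procedure $M=\lceil(2q+1)\log_2n\rceil$ times independently and let $G$ collect all the links. With $\mathbb B$ the Euclidean unit ball, the set

$$S=(4\log_2n)^s\operatorname{co}_\theta G+r\,\mathbb B+\tau^{-1/q}\operatorname{co}_\theta T$$

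has the required failure probability.

The set $G$ is specified by at most $2Mn/k$ elements of each $T_k$. So the number of possible sets $S$ has logarithm $\lessapprox n$. Since $\log|G|\lesssim\log n$, we have $\Gamma(G)\lessapprox\operatorname{diam}T$. Moreover

$$\Gamma(r\mathbb B)\lesssim r(n/\tau)^a\lessapprox w\,\tau^{1/p-1/2-a}=w\,\tau^{-1/q}.$$

Proposition 1 now gives (11). ∎

**Proposition 6 (Upper bound)** *There is $\epsilon\lessapprox h^{t_L}$ with $\log\mathcal N(\epsilon,\mathcal F_L)\lessapprox n$.*

**Proof** *Reduction to $p\le2$.* If $p>2$, put $\tilde q=1/a$. In (5) we can write $\alpha_i\nu_i=\tilde\alpha_i\mu_i^{1/\tilde q}$, where $\mu_i=\nu_i^q$ and $\tilde\alpha_i=\alpha_i\mu_i^{1/2-1/p}$. Hölder's inequality gives $\|\tilde\alpha\|_2\le1$. So $\mathcal F_L$ is contained in $\sqrt{d+1}$ times the class with parameters $(2,\tilde q)$. Both pairs have the same $s$. Both also have $u_2=0$, since $q,\tilde q\le2$ and $\bar u_2\le\frac32\le\frac d2$. Their exponents $t_L$ therefore agree, and we may assume $p\le2$.

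*Pruning.* To prune a level means to delete neurons of total mass at most $n^{-2q}$ from it. By (5) and Hölder's inequality, this changes every later neuron by at most $(d+1)n^{-2}$ in $L_\infty$. The output neuron has mass one and is never deleted.

*The induction.* Define

$$\omega_\ell(y)=\min_{r\le\ell}\,(v_r-u_ry),\qquad y\in[0,1].$$

By Proposition 2, $\omega_\ell$ has slopes in $[-\frac32,0]$, with $\omega_\ell(0)=v_\ell$ and $\omega_\ell(1)=0$. Moving $y$ by $1/J$ changes $h^{\omega_\ell(y)}$ only by a constant factor.

For $1\le\ell\le L$ we construct a family $\mathfrak K_\ell$ of sets $K$ with $0\in K\subset\mathcal F_\ell$. It will satisfy $\log|\mathfrak K_\ell|\lessapprox n$ and

$$\Gamma(R_jK)\lessapprox h^{\omega_\ell(1-j/J)}\qquad(0\le j\le J). \tag{13}$$

In addition, every network can be pruned at levels up to $\ell$ so that all its remaining neurons of level $\ell$ lie in a single $K\in\mathfrak K_\ell$.

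For $\ell=1$ take $\mathfrak K_1=\{\mathcal F_1\}$. Since $\mathcal F_0$ is bounded and finite dimensional, Proposition 3 gives $e_k(R_j\sigma(\mathcal F_0))\lesssim\min\{2^{-3j/2},e^{-ck}\}$. Proposition 1 then yields (13).

Let $K\in\mathfrak K_\ell$ with $\ell<L$, and put $U=\sigma(K)$. Fix $j$ and let $y=1-j/J$. As $t_\ell>\gamma$, there is $z\in[0,1]$ with

$$\omega_\ell(z)+D(1-z)=\gamma(1-y). \tag{14}$$

Apply Proposition 4 with $i$ the integer nearest to $J(1-z)$. Then $A\lessapprox h^{\omega_\ell(z)}$. To estimate $B$, use $\Gamma(\Delta_0K)\lesssim1$ and $\Gamma(\Delta_lK)\le\Gamma(R_{l-1}K)$. Because $\frac32\le\frac d2$, the quantity $2^{ld/2}h^{\omega_\ell(1-l/J)}$ is nondecreasing in $l$. Hence $B\lessapprox h^{\omega_\ell(z)-d(1-z)/2}$.

Since $\theta D=d(1-\theta/2)$ and $\theta\gamma=1+\theta$, the exponent of $h$ in the second term of (10) is

$$\omega_\ell(z)+\tfrac\theta2\big[\gamma(1-y)-D(1-z)-\omega_\ell(z)\big]=\omega_\ell(z).$$

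By (14), $z=Y_r(y)$ for some $r\le\ell$. So (7) gives

$$\Gamma(R_jU)\lessapprox\max_{r\le\ell}h^{\,v_{r+1}-\bar u_{r+1}y}. \tag{15}$$

For $1\le j\le J$, apply Proposition 5 to $T=\Delta_jU$ with $\tau=2^{d(J-j)}=h^{-dy}$. This set is a projection of $R_{j-1}U$. Its diameter is therefore $\lesssim2^{-3j/2}$ by Proposition 3, and $\Gamma(T)$ obeys (15). We obtain families $\mathfrak S_j$ whose members satisfy

$$\Gamma(S_j)\lessapprox h^{\frac32(1-y)}+\max_{r\le\ell}h^{\,v_{r+1}-(\bar u_{r+1}-d/q)y}\lesssim h^{\omega_{\ell+1}(y)}.$$

By Proposition 1 and (15), also $\Gamma(R_J\operatorname{co}_\theta U)\lessapprox h^{v_{\ell+1}}$.

Let $\mathfrak K_{\ell+1}$ consist of the sets

$$K'=\{f\in\mathcal F_{\ell+1}\cap\operatorname{co}_\theta U:\ \Delta_jf\in S_j\text{ for }1\le j\le J\},$$

for all choices of $K\in\mathfrak K_\ell$ and $S_j\in\mathfrak S_j$. Then $\log|\mathfrak K_{\ell+1}|\lessapprox n$. The inclusion $R_iK'\subset\sum_{i<j\le J}S_j+R_J\operatorname{co}_\theta U$ gives (13) for $\ell+1$.

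Suppose that the neurons of level $\ell$ of a network lie in $K$. Choose the $S_j$ at random as in Proposition 5. Each neuron (5) then misses $K'$ with probability at most $Jn^{-2q-1}\le n^{-2q}$. For some choice, the neurons that miss $K'$ have total mass at most $n^{-2q}$, and we prune them. This completes the induction.

*The cover.* For $K\in\mathfrak K_L$, (13) gives $e_n(R_JK)\lessapprox h^{v_L}n^{-a}=h^{t_L}$. The bounded set $P_JK$ lies in dimension $2^dn$, so it has an $n^{-2}$-cover of logarithmic size $\lesssim n\log n$. The total pruning error is $\lesssim n^{-2}\le h^{t_L}$. Combining these covers over all $K\in\mathfrak K_L$ proves the claim. ∎

## 5 Networks that Attain the Bound

We store $n$ independent Gaussian numbers in the second weight matrix. The later layers combine the stored functions using signs that oscillate on successively finer scales. Ridge functions with vanishing moments were used for shallow lower bounds in [15]. Switching units on and off by region is familiar from memorization constructions such as [9].

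**Proposition 7 (Lower bound)** *There is $\epsilon\ge c\,h^{t_L}(\log n)^{-C}$ with $\log\mathcal N(\epsilon,\mathcal F_L)\ge cn$.*

**Proof** *Scales.* The inputs are nonnegative, so an identity layer can be inserted at the front of a network at the price of a constant factor. If $u_\ell=0$ for some $\ell<L$, then $t_L=t_\ell$. We may thus assume $u_1,\dots,u_{L-1}>0$. Put

$$y_L=0,\qquad y_\ell=\min\{1,Y_\ell(y_{\ell+1})\},\qquad j_\ell=\lceil J(1-y_\ell)\rceil,\qquad H_\ell=2^{-j_\ell}.$$

By Proposition 2, $0\le j_1\le\dots\le j_L=J$. Write $H=H_1$ and $N=H^{-d}$.

Let $\Omega'$ be the set of points of $\Omega$ whose coordinates all have distance at least $H_\ell/(4dL)$ from $H_\ell\mathbb Z$, for every $\ell$. Then $|\Omega'|\ge\frac12$. Write $x\sim x'$ if the binary digits in positions $j_1+1,\dots,J$ agree in every coordinate.

*Ridge functions.* Fix a nonzero, compactly supported, continuous piecewise linear function $\psi$ that is orthogonal to the polynomials of degree less than $d$. For $i\le N$ let

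$$z_i(x)=\psi\Big(\frac{\langle w_i,x\rangle-b_i}H\Big),\qquad Z(x,x')=\frac1{NH}\sum_{i=1}^Nz_i(x)z_i(x').$$

We claim that bounded parameters $w_i,b_i$ can be chosen so that

$$\int_{\Omega'}Z(x,x)\,dx\ge c,\qquad\iint_{x\sim x'}Z(x,x')^2\,dx\,dx'\lesssim\frac1n,\qquad\sup_\Omega Z(x,x)\lesssim\log n. \tag{16}$$

Draw the parameters independently. Let $w_i$ have a smooth radial density supported in $\frac12\le|w|\le1$. Let $b_i$ be uniform on $[-C_0,C_0]$, where $C_0=\sqrt d+\max\{|z|:z\in\operatorname{supp}\psi\}$. Write $\Psi$ for the autocorrelation of $\psi$, $\varphi$ for the density of one coordinate of $w_i$, and $r=|x-x'|/H$. Then

$$\mathbb EZ(x,x')=\frac1{2C_0}\int\Psi(r\zeta)\varphi(\zeta)\,d\zeta.$$

The function $\Psi$ inherits the vanishing moments of $\psi$. Taylor expansion of $\varphi$ therefore gives $|\mathbb EZ(x,x')|\lesssim(1+r)^{-d-1}$. The same formula with $\psi^2$ in place of $\psi$ gives $\mathbb E\,z_i(x)^2z_i(x')^2\lesssim H/(1+r)$. Hence

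$$\mathbb EZ(x,x')^2\lesssim(1+r)^{-2d-2}+H^{d-1}(1+r)^{-1}.$$

For fixed $x$, the set $\{x'\sim x\}$ has volume $h^d$ in each dyadic cube of side $H$. Summing over these cubes shows that the double integral in (16) has mean $\lesssim h^d=1/n$.

Each $z_i$ is supported in a slab of width $\lesssim H$, so the first integral in (16) is always $\lesssim1$. Its mean is at least a positive constant. The first inequality thus holds with probability bounded below by a positive constant.

With large enough constants, the other two inequalities fail with arbitrarily small probability. For the second this is Markov's inequality. For the third, use $NH\ge1$ and apply Bernstein's inequality on a grid of size polynomial in $n$, noting that $Z(x,x)$ is $Cn$-Lipschitz. We fix parameters satisfying (16).

*A Gaussian function.* For $2\le\ell\le L$, let $\mathcal W_\ell$ consist of all products of the signs $(-1)^{\lfloor2^jx_r\rfloor}$ with $j_{\ell-1}<j\le j_\ell$ and $r\le d$. These are $M_\ell=(H_{\ell-1}/H_\ell)^d$ Walsh functions. For each $\boldsymbol\chi=(\chi_2,\dots,\chi_L)\in\mathcal W_2\times\dots\times\mathcal W_L$, set

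$$\phi_1^{\boldsymbol\chi}=(NH)^{-1/2}\sum_{i=1}^Ng_{\boldsymbol\chi,i}\,z_i,$$

where the $n$ numbers $g_{\boldsymbol\chi,i}$ are independent standard Gaussians. Define recursively

$$\phi_\ell^{\chi_{\ell+1},\dots,\chi_L}=M_\ell^{-1/2}\sum_{\chi\in\mathcal W_\ell}\chi\,\phi_{\ell-1}^{\chi,\chi_{\ell+1},\dots,\chi_L}. \tag{17}$$

The family $\Phi_\ell$ of functions at stage $\ell$ has $(H_\ell/h)^d$ members. In particular $\Phi_L$ is a single function $\phi_L$.

Each of these functions has variance $Z(x,x)$ at $x$. If all $|g_{\boldsymbol\chi,i}|\le\log n$, each is also $n^C$-Lipschitz on the dyadic cubes of side $h$. A union bound on a grid shows that the event

$$E=\Big\{\max|g_{\boldsymbol\chi,i}|\le\log n,\ \ \|\phi\|_\infty\le\lambda\text{ for all }\phi\in\textstyle\bigcup_\ell\Phi_\ell\Big\},\qquad\lambda=C\log n,$$

has probability at least $\frac12$.

The covariance of $\phi_L$ is $Z(x,x')\mathbf 1\{x\sim x'\}$. By (16), its covariance operator $\Sigma$ on $L_2(\Omega')$ has $\operatorname{tr}\Sigma\ge c$ and $\operatorname{tr}\Sigma^2\lesssim1/n$. For a centered Gaussian vector $X$ with covariance $\Sigma$ and any fixed $f$, Anderson's inequality [1] and [10, Lemma 1] give

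$$\mathbb P\{\|X-f\|^2\le\tfrac12\operatorname{tr}\Sigma\}\le\mathbb P\{\|X\|^2\le\tfrac12\operatorname{tr}\Sigma\}\le\exp\Big(-\frac{(\operatorname{tr}\Sigma)^2}{16\operatorname{tr}\Sigma^2}\Big).$$

So at least $\frac12e^{cn}$ balls of radius $c$ in $L_2(\Omega')$ are needed to cover the outcomes of $\phi_L$ on $E$. It remains to show that each such outcome agrees on $\Omega'$ with an element of $\Lambda\mathcal F_L$, for a fixed $\Lambda\lessapprox h^{-t_L}$.

*The size of the weights.* From now on all functions are restricted to $\Omega'$. Say that a family has *cost at most $\Lambda$ at depth $\ell$* if there is one network with $\ell$ hidden layers satisfying (2) from whose last hidden layer every member is obtained by a row of $\ell_p$ norm at most $\Lambda$. At depth $0$ this layer is $\bar x$.

Adding an identity layer in front changes the cost by at most a constant factor. So do placing two networks side by side and forming linear combinations with bounded absolute coefficient sum. If $m$ functions have cost $\Lambda$ at depth $\ell$, then combinations of their positive parts, with coefficient vectors of $\ell_p$ norm at most $B$, have cost at most

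$$B\,m^{1/q}\Lambda \tag{18}$$

at depth $\ell+1$. To see this, divide the $m$ rows by $m^{1/q}\Lambda$ and use them as the next matrix.

Let $\Lambda_\ell$ be the cost of $\Phi_\ell$ at depth $\ell$. Each $z_i$ is a combination of boundedly many ReLUs with coefficients $\lesssim1/H$. So (18) gives

$$\Lambda_1\lessapprox(NH)^{-1/2}H^{-1}N^{1/p+1/q}=H^{-t_1}. \tag{19}$$

Each $\chi\in\mathcal W_\ell$ is a product $\prod_r\chi^{(r)}(x_r)$ of signs that are constant on dyadic intervals of length $H_\ell$. On $\Omega'$ their jumps can be replaced by linear ramps. All the factors are therefore combinations of the same $O(1/H_\ell)$ ReLUs, with coefficients $\lesssim1/H_\ell$. By (18) their joint cost is $\lesssim H_\ell^{-1-s}=H_\ell^{-\gamma}$ at every depth from $1$ to $L$.

The product $\chi$ is a function of $S=\sum_r\chi^{(r)}$. We can write $\chi=\sum_bc_b\mathbf 1\{S>b\}$, where $b$ runs through $-d-1,-d+1,\dots,d-1$ and $|c_b|\le2$. Since $|S-b|\ge1$, for $|\phi|\le\lambda$ we have the exact identity

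$$\chi\,\phi=\lambda\sum_bc_b\big[\sigma(S-b+\phi/\lambda)-\sigma(S-b)\big].$$

Thus (17) needs $\lesssim M_\ell|\Phi_\ell|$ units in total, and each output uses coefficients of $\ell_p$ norm $\lessapprox M_\ell^{1/p-1/2}$. By (18),

$$\Lambda_\ell\lessapprox|\Phi_\ell|^{1/q}M_\ell^{a}\big(\Lambda_{\ell-1}+H_\ell^{-\gamma}\big). \tag{20}$$

We show by induction that $\Lambda_\ell\lessapprox H_{\ell+1}^{-\gamma}$ for $\ell<L$, and that $\Lambda_L\lessapprox h^{-t_L}$. If $y_\ell=1$, then $H=1$ and $\Phi_\ell=\Phi_1$, so $\Lambda_\ell\lessapprox1$ by (19). Otherwise, by (6), it suffices to prove

$$\Lambda_\ell\lessapprox h^{-[v_\ell-u_\ell y_\ell+D(1-y_\ell)]}.$$

For $\ell=1$ this is (19). For $\ell\ge2$, (20) and the induction hypothesis give $\Lambda_\ell\lessapprox h^{-e}$ with

$$e=\tfrac dq\,y_\ell+D(y_{\ell-1}-y_\ell)+\gamma(1-y_\ell)\le v_\ell-\big(\bar u_\ell-\tfrac dq\big)y_\ell+D(1-y_\ell).$$

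Here we used $y_{\ell-1}\le Y_{\ell-1}(y_\ell)$ and (7). Finally $(\bar u_\ell-d/q)y_\ell=u_\ell y_\ell$, because $u_\ell>0$ or $y_\ell=0$. ∎

## 6 Entropy Exponents and Learning Rates

**Theorem 8 (Entropy of group norm balls)** *Let $d\ge3$, $L\ge1$, $1\le p\le\infty$, $1\le q<\infty$ and $1/p+1/q\ge1$. Let $t_L$ be given by (3). There is $C=C(d,L,p,q)$ such that, for all sufficiently small $\epsilon$, the covering numbers in $L_2([0,1]^d)$ satisfy*

$$\epsilon^{-d/t_L}\log^{-C}(1/\epsilon)\le\log\mathcal N(\epsilon,\mathcal F_L)\le\epsilon^{-d/t_L}\log^{C}(1/\epsilon).$$

**Proof** Apply Propositions 6 and 7 for all large $J$ and use the monotonicity of covering numbers. ∎

Let $L^*$ be the first index $\ell$ with $u_\ell=0$, and $L^*=\infty$ if there is none. By (3), the exponent $d/t_L$ increases strictly up to $L=L^*$ and is constant afterwards.

**Proposition 9 (The depth at which growth stops)** *Under the assumptions of Theorem 8:*

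1. *If $q\le d$, then $L^*=2$. This includes weight decay, the group lasso, and all entrywise penalties $1\le p=q\le2$.*
2. *If $d\ge4$, then $L^*\le1+\lceil3q/(2d)\rceil$.*
3. *For fixed $d$, $L^*\to\infty$ as $q\to\infty$.*
4. *If $d=3$ and $s=1$, then $L^*=\infty$ exactly when $q\ge42+24\sqrt3$.*

**Proof** For the first claim, $\bar u_2=3(1+s)/(d(2s-1)+3)\le1$.

For the second, $d\ge4$ implies $\gamma\le D$, so $u_{\ell+1}\le\max\{0,u_\ell-d/q\}$.

For the third, $q\to\infty$ forces $s\to1$. Each $u_\ell$ then tends to its value in the recursion with $s=1$ and without the term $d/q$. That value is positive.

For the last, $4u/(3+2u)-u$ has maximum $\frac72-2\sqrt3$ on $u\ge0$, attained at $u_*=\sqrt3-\frac32$. If $3/q$ does not exceed this maximum, monotonicity keeps $u_\ell\ge u_*$ for all $\ell$. Otherwise $u_\ell$ drops by at least a fixed amount at each step until it reaches zero. ∎

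For weight decay and every $L\ge2$ we obtain

$$t_L=\frac d2+\frac6{d+3},\qquad\frac d{t_L}=2-\frac{24}{d^2+3d+12}.$$

For the lasso on all weights, $t_L=3+\frac{3d(d-1)}{2(d+1)}$ when $L\ge2$. An example with $L^*=3$ is $d=4$, $p=\frac87$, $q=8$, where $t_L$ takes the values $\frac72,\frac{20}7,\frac{30}{11},\frac{30}{11},\dots$

**Proposition 10 (Learning rates)** *Under the assumptions of Theorem 8, suppose that $f\in\mathcal F_L$ is observed with independent standard Gaussian noise at $m$ independent points. Let their common density on $\Omega$ be bounded above and below by positive constants. Then the minimax squared $L_2$ risk is $m^{-2t_L/(2t_L+d)}$ up to powers of $\log m$.*

**Proof** We use two standard bounds for uniformly bounded classes, with constants depending also on the density bounds; see [17]. For every $\epsilon>0$ the minimax risk is $\lesssim\epsilon^2+(1+\log\mathcal N(\epsilon,\mathcal F_L))/m$. It is at least $c\delta^2$ whenever

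$$\log\mathcal N(\delta,\mathcal F_L)\ge C\big(1+\log\mathcal N(\epsilon,\mathcal F_L)+m\epsilon^2\big).$$

Take $\epsilon=m^{-t_L/(2t_L+d)}$. By Theorem 8, $\delta$ can be taken smaller than $\epsilon$ by only a power of $\log m$. ∎

For weight decay with at least two hidden layers, this rate is $m^{-1/2-3/(d^2+3d+6)}$.

## 7 Discussion

Penalizing the units together with their coefficients removes the divergence found in [16] when $1/p+1/q\ge1$, and (3) describes the capacity that remains. Each activation can move stored information to a finer scale, but the layers below must then supply many different functions from one budget. Under weight decay the first hidden layer can do so without polynomial loss, because a single set of ridge functions serves all of them. Proposition 5 shows that at later layers the loss outweighs the gain.

Several questions remain. We have not determined the powers of the logarithm or the dependence of the constants on depth, and equal exponents do not imply equal classes. The upper bound uses $d\ge3$ in the estimate of $B$, and we make no claim for $d\le2$. The covers are taken in $L_2$ for Lebesgue measure; in the metric $\ell_\infty^m$ of [16], on arbitrary samples, the exponent might be larger. Finally, the estimator behind Proposition 10 is built from a cover. We have not shown that penalized least squares attains the same rate.
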